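# Importance Weight Aware Updates Are Curvature-Free, and Implicit Updates Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Weight Aware (IWA) updates follow the gradient flow of each loss. In Euclidean space they have been explained as approximations of implicit/proximal updates. We show that for geodesically convex losses they are strictly stronger than implicit updates. On **every** Riemannian manifold, whatever the size and sign of its curvature, IWA updates have regret at most $GD\sqrt T$, which is the exact Euclidean minimax value. They also satisfy curvature-free optimistic bounds. In contrast, implicit updates can suffer linear regret for all learning rates. More precisely, the worst-case regret of $N$ implicit steps per loss is $\Theta(GD(\sqrt T+T/\sqrt N))$, and that of $N$ gradient steps per loss is $\Theta(GDT)$ for every finite $N$.

## 1. Introduction

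We study Online Convex Optimization on a convex subset $V$ of a Riemannian manifold $M$. In round $t$ the learner chooses $x_t\in V$, observes a geodesically convex loss $\ell_t:V\to\mathbb R$, and pays $\ell_t(x_t)$. Its performance against $u\in V$ is measured by

$$\operatorname{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).$$

In Euclidean space, with $G$-Lipschitz losses and $u$ within distance $D$ of $x_1$, both gradient and implicit updates guarantee regret $GD\sqrt T$. On a manifold, both analyses need a substitute for the law of cosines. The usual one requires a lower bound on the curvature for the gradient update, and an upper bound for the implicit update. This leaves a basic question: can curvature make online learning harder, or does it only damage these algorithms?

There is a third update. To handle importance weights, Karampatziakis and Langford (2011) take $N$ steps of size $\eta/N$ on each loss and let $N\to\infty$. Chen and Orabona (2023) proved that these IWA updates improve on the gradient descent bound for certain losses of linear predictors, by viewing them as approximate implicit updates. We show that the limit has a property that neither finite discretization has.

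**Contributions.** We determine the worst-case regret of the three updates over all Riemannian manifolds, on sets of diameter at most $D$. The learning rate may be tuned with knowledge of the manifold.

| Update on each loss | Worst-case regret |
|---|---|
| $N$ gradient steps | $\Theta(GDT)$ |
| $N$ implicit steps | $\Theta\big(GD(\sqrt T+T/\sqrt N)\big)$ |
| IWA | $\Theta(GD\sqrt T)$ |

The IWA bound (Theorem 3.1) has the Euclidean constant, so no manifold is harder than flat space. It allows constraints, nonsmooth losses and non-unique geodesics. Its optimistic version gives a curvature-free $O(1/T)$ rate for min-max problems. By Theorem 4.1, matching one IWA update takes order $T$ implicit steps per round.

**Related Work.** Riemannian gradient descent was analyzed by Zhang and Sra (2016) and, online, by Wang et al. (2023). Their bounds grow with negative curvature, and some such growth is unavoidable for first-order methods (Criscitiello and Boumal, 2023).

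The closest work is that of Roux, Martínez-Rubio and Pokutta (2025). They obtain curvature-free optimistic regret and min-max guarantees from implicit updates on Hadamard manifolds, which have nonpositive curvature. Later curvature-free results also assume a Hadamard manifold (Cai, Sinahoglu and Shahrampour, 2026; arXiv:2612.16122). A recent survey describes general manifolds as an open challenge (arXiv:2612.14508). We remove the sign restriction and prove that implicit updates cannot do so.

Our main tool is the evolution variational inequality (Ambrosio, Gigli and Savaré, 2008; Muratori and Savaré, 2020). Section 2 and Lemma 4.2 belong to that theory, and we include their proofs for completeness. Ohta and Pálfia (2015) earlier paired proximal steps with upper curvature bounds and gradient steps with lower ones. As far as we know, the regret bounds on general manifolds, Lemma 3.2, and the lower bound for implicit updates are new.

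## 2. Definitions and Tools

Let $M$ be a connected smooth Riemannian manifold with distance $d$. A *segment* is a constant-speed minimizing geodesic contained in $V$. We assume that $V$ is *convex*, meaning that any two of its points are joined by at least one segment. We also assume that closed balls of $V$ are compact. This holds if $V$ is compact, or closed in a complete manifold.

A function $\ell:V\to\mathbb R$ is *convex* if it is convex along every segment. All losses are convex and Lipschitz, and importance weights are absorbed into them. The *slope* of $\ell$ is

$$|\partial\ell|(x)\triangleq\sup_{u\in V\setminus\{x\}}\frac{(\ell(x)-\ell(u))_+}{d(x,u)}.$$

It is at most the Lipschitz constant, and at most the norm of any subgradient at $x$. We write $D^+$ for the upper right derivative and use two standard facts.

* **First variation.** If $\gamma:[0,1]\to M$ is a minimizing geodesic from $y$ to $x$, then as $\theta\downarrow0$,
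$$d(\exp_y(\theta\xi),x)^2\le d(y,x)^2-2\theta\langle\xi,\dot\gamma(0)\rangle+o(\theta).$$
* **Local convexity.** For every compact $K$ there is $r>0$ such that, for all $u\in K$, any two points of the ball $B(u,r)$ are joined by a unique minimizing geodesic, which stays in the ball. Moreover, $d(\cdot,u)^2$ is smooth and convex there.

An *implicit step* of size $\tau$ maps $x$ to any minimizer $y$ of $\ell+d(x,\cdot)^2/(2\tau)$ over $V$.

**Lemma 2.1.** *An implicit step satisfies*

$$\ell(x)-\ell(y)\ge \frac{d(x,y)^2}{\tau},\qquad |\partial\ell|(y)\le\frac{d(x,y)}\tau\le|\partial\ell|(x).\tag{1}$$

*If $u\in V$ and $x,y$ lie in a ball $B(u,r)$ as above, then*

$$2\tau(\ell(y)-\ell(u))\le d(x,u)^2-d(y,u)^2.\tag{2}$$

*Proof.* Let $\gamma:[0,1]\to V$ be a segment from $y$ to an arbitrary $u\in V$. Minimality and convexity give

$$2\tau\theta(\ell(y)-\ell(u))\le d(x,\gamma(\theta))^2-d(x,y)^2.$$

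We divide by $\theta$ and let $\theta\downarrow0$. For $u=x$ this gives the first inequality in (1), which implies the last one. The bound $d(x,\gamma(\theta))\le d(x,y)+\theta d(y,u)$ gives the middle one.

In $B(u,r)$, first variation bounds the limit by $-2\langle\log_yx,\log_yu\rangle$. This is at most $d(x,u)^2-d(y,u)^2$ by convexity of $d(\cdot,u)^2$. ∎

### 2.1. Gradient Flows

A *flow* of $\ell$ is a Lipschitz curve $z$ in $V$ such that, for all $u\in V$ and $h_0\le h_1$,

$$\tfrac12d(z(h_1),u)^2-\tfrac12d(z(h_0),u)^2\le\int_{h_0}^{h_1}\big(\ell(u)-\ell(z(h))\big)\,dh.\tag{3}$$

Unlike (2), this inequality is required for distant $u$ too.

**Theorem 2.2.** *From every $x\in V$ there starts a unique flow $z(h)=S^\ell_h(x)$, $h\ge0$, and*

$$\ell(x)-\ell(z(h))\le h\,|\partial\ell|(x)^2.\tag{4}$$

*If $\tilde z$ is a flow of $\tilde\ell$ and $\ell-\tilde\ell$ is $\sigma$-Lipschitz, then*

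$$d(z(h),\tilde z(h))\le d(z(0),\tilde z(0))+\sigma h.\tag{5}$$

*Proof.* Let $\ell$ be $G$-Lipschitz and fix $\eta>0$. Take $N$ implicit steps of size $\eta/N$ and join them by segments. By (1), this is a $G$-Lipschitz curve on $[0,\eta]$. By Arzelà–Ascoli, a subsequence converges uniformly to a curve $z$ as $N\to\infty$.

Choose $r\le1$ for the compact set $V\cap\bar B(x,G\eta+1)$. Summing (2) and passing to the limit proves (3) whenever $z([h_0,h_1])\subset B(u,r/2)$.

Now take any $u\in V$ and a time $h$ with $L=d(z(h),u)>0$. Let $w$ be at fraction $\theta\in(0,1]$ of a segment from $z(h)$ to $u$, with $\theta L<r/2$. Then $d(z(\cdot),u)\le d(z(\cdot),w)+(1-\theta)L$, with equality at $h$. At that time,

$$D^+d(z,u)\le D^+d(z,w)\le\frac{\ell(w)-\ell(z(h))}{\theta L}\le\frac{\ell(u)-\ell(z(h))}{L}.\tag{6}$$

Hence $D^+\frac12d(z,u)^2\le\ell(u)-\ell(z)$, which also holds when $L=0$. Integration gives (3).

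For (5), let $\rho=d(z,\tilde z)$. On $[h,h+\theta]$, apply (3) to $z$ with $u=\tilde z(h)$, and to $\tilde z$ with $u=z(h+\theta)$. Adding, dividing by $\theta$ and letting $\theta\downarrow0$, we get

$$D^+\tfrac12\rho^2\le(\ell-\tilde\ell)(\tilde z)-(\ell-\tilde\ell)(z)\le\sigma\rho.$$

So $\rho'\le\sigma$ almost everywhere, proving (5). The case $\sigma=0$ gives uniqueness, so the curves for different $\eta$ agree.

Finally, (3) with $u=x$ gives $D^+\frac12d(z,x)^2\le|\partial\ell|(x)\,d(z,x)$. Thus $d(z(h),x)\le h|\partial\ell|(x)$, and (4) follows. ∎

If $\ell$ is smooth, a solution of $\dot z=-\nabla\ell(z)$ in $V$ satisfies (3) locally by convexity, and globally by (6). It is therefore the flow. By (5), the maps $S_h^\ell$ are nonexpansive, and uniqueness gives $S^\ell_{h+h'}=S^\ell_h\circ S^\ell_{h'}$. This last identity is the importance invariance of Karampatziakis and Langford.

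## 3. Importance Weight Aware Updates on Manifolds

The IWA update is $x_{t+1}=S^{\ell_t}_\eta(x_t)$. Its *optimistic* version receives a convex Lipschitz hint $\tilde\ell_t$ before round $t$. It maintains the same sequence $x_t$, but plays $\tilde x_t=S_\eta^{\tilde\ell_t}(x_t)$.

**Theorem 3.1.** *On every Riemannian manifold, for all $\eta>0$ and $u\in V$,*

$$\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big)\le\frac{d(x_1,u)^2}{2\eta}+\frac\eta2\sum_{t=1}^T|\partial\ell_t|(x_t)^2.$$

*If $\ell_t-\tilde\ell_t$ is $\sigma_t$-Lipschitz, then*

$$\sum_{t=1}^T\big(\ell_t(\tilde x_t)-\ell_t(u)\big)\le\frac{d(x_1,u)^2}{2\eta}+\eta\sum_{t=1}^T\sigma_t^2.$$

For $d(x_1,u)\le D$ and $\eta=D/(G\sqrt T)$, the first bound is $GD\sqrt T$. This is exactly the minimax regret on a Euclidean ball of radius $D$ in dimension at least three (Abernethy et al., 2008).

For the second bound, using (5) directly would cost order $\eta G\sigma_t$ per round. The next lemma removes the dependence on $G$.

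**Lemma 3.2.** *Let $z,\tilde z$ be the flows of $\ell,\tilde\ell$ from the same point. Let $\ell-\tilde\ell$ be $\sigma$-Lipschitz, and let $v(h)$ be the speed of $\tilde z$. Then*

$$\eta\,\ell(\tilde z(\eta))\le\int_0^\eta\ell(z(h))\,dh+\int_0^\eta h\big(\sigma^2+2\sigma v(h)-v(h)^2\big)\,dh.$$

*Proof.* Put $A(h)=\ell(\tilde z(h))$. The maps $\tilde z$, $\tilde\ell\circ\tilde z$ and $A$ are differentiable at almost every $h$. Fix such an $h$, and apply (3) to $\tilde z$ on $[h,h+\theta]$ in two ways.

First take $u=\tilde z(h)$, divide by $\theta^2/2$, and let $\theta\downarrow0$. This gives $v^2\le-(\tilde\ell\circ\tilde z)'$, so

$$A'\le-v^2+\sigma v.$$

Next take $u=z(h)$, divide by $\theta$, and let $\theta\downarrow0$. This gives $\tilde\ell(\tilde z)-\tilde\ell(z)\le v\,d(z,\tilde z)$. By (5),

$$A-\ell(z)\le(v+\sigma)\,d(z,\tilde z)\le(v+\sigma)\sigma h.$$

Therefore $(hA)'\le\ell(z)+h(\sigma^2+2\sigma v-v^2)$. Integrating over $[0,\eta]$ proves the claim. ∎

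*Proof of Theorem 3.1.* Let $z_t$ be the flow of $\ell_t$ from $x_t$. By (3),

$$\frac1\eta\int_0^\eta\ell_t(z_t(h))\,dh-\ell_t(u)\le\frac{d(x_t,u)^2-d(z_t(\eta),u)^2}{2\eta}.\tag{7}$$

By (4), $\ell_t(x_t)$ exceeds the average on the left by at most $\frac\eta2|\partial\ell_t|(x_t)^2$. By Lemma 3.2 and $2\sigma v-v^2\le\sigma^2$, the value $\ell_t(\tilde x_t)$ exceeds it by at most $\eta\sigma_t^2$. Since $z_t(\eta)=x_{t+1}$, the right side of (7) telescopes. ∎

### 3.1. Examples of Curvature-Free Guarantees

**Stochastic optimization.** For i.i.d. losses, a uniformly chosen iterate has expected excess risk at most $GD/\sqrt T$. Hence $\lceil G^2D^2/\varepsilon^2\rceil$ samples give accuracy $\varepsilon$ on every manifold and in every dimension.

**Strongly convex losses.** If $\ell$ is $\mu$-strongly convex along segments, letting $\theta\downarrow0$ in (6) gives

$$D^+\tfrac12d(z,u)^2\le\ell(u)-\ell(z)-\tfrac\mu2d(z,u)^2.$$

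In round $t$, run the flow for time $\mu^{-1}\ln(1+1/t)$. Multiply by $e^{\mu h}$ and integrate, using (4) and $h\le(e^{\mu h}-1)/\mu$. This gives

$$\ell_t(x_t)-\ell_t(u)\le\frac{\mu t}2d(x_t,u)^2-\frac{\mu(t+1)}2d(x_{t+1},u)^2+\frac{G^2}{2\mu t}.$$

The regret is at most $\frac\mu2D^2+\frac{G^2}{2\mu}(1+\ln T)$.

**Min-max problems.** Let $F$ be Lipschitz and convex-concave on a product of two convex sets of diameter at most $D$. Assume

$$|F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le L\,d(x,x')\,d(y,y').$$

Let both players use optimistic IWA updates with $\eta=1/(5L)$ on the losses $F(\cdot,\tilde y_t)$ and $-F(\tilde x_t,\cdot)$. Each uses the previous loss as the hint, with $\tilde x_0,\tilde y_0$ arbitrary.

For the first player, $\sigma_t= L\,d(\tilde y_t,\tilde y_{t-1})$ and $\tilde x_{t+1}=z_t(2\eta)$. Let $m=d(\tilde z_t(\eta),\tilde z_t(2\eta))$, where $\tilde z_t$ is the flow of the hint from $x_t$. By (5), $d(\tilde x_{t+1},\tilde x_t)\le2\eta\sigma_t+m$. Nonexpansiveness makes the speed of a flow nonincreasing, so $v\ge m/\eta$ almost everywhere on $[0,\eta]$.

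Since $\sigma^2+2\sigma v-v^2\le3\sigma^2-v^2/2$, the last integral of Lemma 3.2, divided by $\eta$, is at most

$$\frac32\eta\sigma_t^2-\frac{m^2}{4\eta}\le\frac52\eta\sigma_t^2-\frac{d(\tilde x_{t+1},\tilde x_t)^2}{8\eta}=\frac L2d(\tilde y_t,\tilde y_{t-1})^2-\frac{5L}8d(\tilde x_{t+1},\tilde x_t)^2.$$

Adding (7) and the symmetric bounds, the two regrets sum to at most $6LD^2$. Define $\bar x_t$ at fraction $1/t$ of a segment from $\bar x_{t-1}$ to $\tilde x_t$, and $\bar y_t$ likewise. By convexity, $(\bar x_T,\bar y_T)$ has duality gap at most $6LD^2/T$.

## 4. Comparison with Implicit and Gradient Updates

The *$N$-step implicit update* applies $N$ implicit steps of size $\eta/N$ to each loss. The usual implicit update is the case $N=1$.

**Theorem 4.1.** *If $V$ has diameter at most $D$ and the losses are $G$-Lipschitz, the $N$-step implicit update satisfies*

$$\operatorname{Regret}_T(u)\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2+\frac{GDT}{\sqrt N}.$$

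*Conversely, for all $T,N$ there are a complete manifold, a compact convex $V$ of diameter at most $D$, and $x_1\in V$ with the following property. For every $\eta>0$ and every tie-breaking rule, some smooth convex $G$-Lipschitz losses and some $u\in V$ give*

$$\operatorname{Regret}_T(u)\ge c\,GD\left(\sqrt T+\frac T{\sqrt N}\right),$$

*where $c>0$ is a universal constant.*

The proof uses one lemma for each direction.

**Lemma 4.2.** *The result of $N$ implicit steps of size $\eta/N$ from $x$ is within distance $\eta G/\sqrt N$ of $S^\ell_\eta(x)$.*

*Proof.* Let $\tau=\eta/N$, let $x=y_0,\dots,y_N$ be the steps, and put $s_n=|\partial\ell|(y_n)$. Apply (3) to the flow from $y_{n-1}$ with $u=y_n$. By (1) and (4),

$$d(S^\ell_\tau(y_{n-1}),y_n)^2\le\tau^2s_{n-1}^2-d(y_{n-1},y_n)^2\le\tau^2(s_{n-1}^2-s_n^2).$$

By nonexpansiveness and Cauchy–Schwarz, the total error is at most $\tau\sum_n\sqrt{s_{n-1}^2-s_n^2}\le\tau\sqrt N\,G$. ∎

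For the lower bound, we build a surface on which horizontal travel is slightly cheaper above a thin band. The losses push sideways and slope gently downward. The flow descends through the band, but an implicit step pays for its whole path and keeps to the cheaper side.

**Lemma 4.3.** *Let $\eta\in(0,1]$ and $\varepsilon=1/(200\sqrt N)$. There is a complete smooth metric on $\mathbb R^2$, with coordinates $(a,b)$ and no larger than the Euclidean metric, such that:*

1. *The coordinate $b$ is concave along geodesics, and $Q=[-2\eta,2\eta]\times[-3,\eta]$ contains every geodesic with endpoints in $Q$.*
2. *There are smooth convex $2$-Lipschitz losses $\ell^\pm$ on $Q$ with the following property. Start the $N$-step implicit update at the origin. Give it $\ell^+$ in rounds that begin with $a\ge0$, and $\ell^-$ otherwise. Then every step has $b\ge0$, and every round has regret at least $3\varepsilon$ against $(0,-3)$.*

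*Proof.* Set

$$\tau=\eta/N,\qquad\delta=\varepsilon\tau,\qquad\omega=16\varepsilon/\tau.$$

Then $\omega\delta=16\varepsilon^2$ and $\varepsilon\omega=1/(2500\eta)$.

**The surface.** Choose a smooth function $U$ with $U=0$ on $(-\infty,-2\delta]$ and $0\le U'\le\omega$, such that $U'=\omega$ on $[-\delta,\delta]$ and $U'=0$ on $[2\delta,\infty)$. Thus $0\le U\le64\varepsilon^2$. The metric

$$\frac{da^2}{1+2U(b)}+db^2$$

is uniformly equivalent to the Euclidean one, so it is complete. Along each geodesic there is a constant $J$ with

$$\dot a=(1+2U(b))J,\qquad\ddot b=-J^2U'(b).\tag{8}$$

So $a$ is monotone and $b$ is concave. If $b$ has an interior maximum above $\eta>2\delta$, then $b$ is constant by uniqueness in (8). This proves part 1.

**The losses.** Define

$$\ell^\pm(a,b)=f_\pm(a)+\phi(b),\qquad f_\pm(a)=\pm a+\frac{a^2}{8\eta},\qquad\phi'=\varepsilon+\frac U{64\varepsilon}.$$

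On $Q$ we have $\frac12\le|f_\pm'|\le\frac32$ and $\varepsilon\le\phi'\le2\varepsilon$. The gradient is $((1+2U)f_\pm',\phi')$, and its norm is at most $1.6$.

By (8), the second derivative of $\ell^\pm$ along a geodesic is

$$\left(\frac{(1+2U)^2}{4\eta}-\phi'U'\right)J^2+2f_\pm'U'J\dot b+\phi''\dot b^2\ \ge\ \frac{J^2}{8\eta}-3U'|J\dot b|+\frac{U'}{64\varepsilon}\dot b^2,$$

where we used $\phi'U'\le2\varepsilon\omega\le1/(8\eta)$. The last quadratic form is nonnegative when $1152\,\eta\varepsilon U'\le1$. This holds because $\eta\varepsilon\omega=1/2500$. Hence $\ell^\pm$ is convex.

**The steps are interior.** We show by induction that every step satisfies $|a|<2\eta$ and $0\le b\le2\delta$. Consider a step from such a point $p=(a_p,b_p)$ to $q=(a_q,b_q)$. By (1), each coordinate changes by less than $2\tau$. In particular, $b_q>-3$.

Under $\ell^+$ we have $a_q\le a_p$. Otherwise $(a_p,b_q)$ would have a smaller loss and be no farther from $p$. A round with $\ell^+$ starts in $0\le a<2\eta$ and lowers $a$ by less than $2\eta$ in total, so $|a_q|<2\eta$. The case of $\ell^-$ is symmetric.

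Also $b_q\le2\delta$. Otherwise, truncating a minimizing path at height $2\delta$ would lower the final loss without lengthening the path.

Thus $q$ is interior to $Q$. It remains to prove $b_q\ge0$.

**The barrier.** Let $\gamma(h)=(a(h),b(h))$, $h\in[0,\tau]$, be a minimizing geodesic from $q$ back to $p$. First variation at the interior minimizer $q$ gives $\dot\gamma(0)=\nabla\ell^\pm(q)$. Therefore

$$|J|=|f_\pm'(a_q)|\ge\tfrac12,\qquad0<\dot b(0)\le2\varepsilon.$$

By (8), $\frac12\dot b^2+J^2U(b)$ is constant. So, for all $h$,

$$U(b(h))-U(b_q)\le8\varepsilon^2<\omega\delta.\tag{9}$$

Suppose $b_q<0$. Since $b(\tau)=b_p\ge0$, (9) rules out $b_q\le-\delta$. It also shows that $b(h)<\delta$ throughout. By concavity, $b(h)>-\delta$ throughout. Hence $\ddot b\le-\omega/4$ on $[0,\tau]$, and

$$b_p\le b_q+2\varepsilon\tau-\frac{\omega\tau^2}8=b_q<0.$$

This is a contradiction, and the induction is complete.

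Finally, the sign of the loss is chosen so that $f_\pm(a)\ge0=f_\pm(0)$ at the start of each round. The regret of the round is therefore at least $\phi(0)-\phi(-3)\ge3\varepsilon$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2,

$$d(x_{t+1},u)^2\le d(S_\eta^{\ell_t}(x_t),u)^2+\frac{2D\eta G}{\sqrt N}.$$

Inserting this in (7), using (4) and summing proves the upper bound.

For the lower bound, rescaling distances and losses only rescales the regret and the learning rate. So we may take $G=2$ and $D=24$.

For $i=0,\dots,\lceil\log_2T\rceil$, let $(M_i,Q_i)$ be given by Lemma 4.3 with $\eta_i=2^{-i}$. In the Riemannian product $\mathbb R\times\prod_iM_i$, let $x_1$ be the origin and

$$V=\Big\{(s,(a_i,b_i)_i)\in[-1,1]\times\prod_iQ_i:\ \sum_ib_i\ge-3\Big\}.$$

This set is convex because each $b_i$ is concave along geodesics. On $V$ we have $\sum_i|a_i|\le4$ and $\sum_i(b_i)_+\le2$, so $\sum_i|b_i|\le7$. Every point is within distance $12$ of the origin, and the diameter is at most $24$.

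**Case 1:** $1/T\le\eta\le1$. Choose $i$ with $\eta_i\le\eta<2\eta_i$, and use the losses $(\eta_i/\eta)\ell^\pm$ on factor $i$. An implicit step over the full product $[-1,1]\times\prod_jQ_j$ leaves the other factors at the origin. On factor $i$ it is a step of Lemma 4.3, so it has $b_i\ge0$ and lies in $V$. The minimizers over $V$ are therefore the same. Against the point with $b_i=-3$ and all other coordinates zero, the regret is at least $\frac32\varepsilon T$.

**Case 2:** $\eta<1/T$. Use the loss $s$ in every round. Then $s_t=-(t-1)\eta$, and the regret against $s=-1$ is at least $T/2$.

**Case 3:** $\eta>1$. Alternate the losses $s$ and $-s$. The learner pays $1$ in even rounds and at least $0$ in odd rounds. Its regret against the origin is at least $\lfloor T/2\rfloor$.

For every $\eta$, the losses $\pm s$ with independent uniform signs also force expected regret at least $\sqrt{T/2}$ against the best endpoint, by Khintchine's inequality. Taking the larger of the two lower bounds completes the proof. ∎

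In Lemma 4.3, the flow from the origin reaches $b\le-\varepsilon\eta$ in one round, while the implicit steps keep $b\ge0$. So the order $N^{-1/2}$ in Lemma 4.2 is sharp, even for smooth convex functions on surfaces. In Hilbert and nonpositively curved spaces the order is $N^{-1}$ (Ambrosio, Gigli and Savaré, 2008, Chapter 4).

We now turn to the *$N$-step gradient update*. It repeats $x\leftarrow\Pi_V(\exp_x(-\tau\nabla\ell_t(x)))$ a total of $N$ times, where $\tau=\eta/N$ and $\Pi_V$ is the nearest-point projection. The next statement is in line with the lower bounds of Criscitiello and Boumal (2023), whose hard functions also use distances to convex sets. It has a short direct proof.

**Theorem 4.4.** *For all $T,N$ there is a ball of diameter $D$ in a hyperbolic plane with the following property. For every $\eta$, the $N$-step gradient update started at the center has regret at least $GDT/36$ on some fixed convex $G$-Lipschitz loss.*

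*Proof.* By rescaling, take curvature $-1$, $G=3$, and a ball of radius $R=6NT$. We need regret at least $RT/6$.

**Case 1:** $\tau\le2$. Take $\ell=d(\cdot,u)$ with $u$ on the boundary. The learner travels at most $2NT=R/3$ in total, so each round has regret at least $2R/3$.

**Case 2:** $\tau\ge R/3$. Take $\ell=d(\cdot,u)$ with $d(x_1,u)=R/6$. The steps stay on the diameter through $u$. In the arclength coordinate with $x_1$ at $0$ and $u$ at $R/6$, they alternate between values at most $0$ and at least $R/3$. Each round has regret at least $R/6$.

**Case 3:** $2<\tau<R/3$. Use the upper half-plane with coordinates $(a,b)$. For $k\ge2$, let $C=\{|a|\le k-1\}$ and

$$\ell(a,b)=-\ln b+\frac{\sqrt2}{k-1}\,d((a,b),C).$$

The first term is a Busemann function and $C$ is convex, so $\ell$ is convex and $3$-Lipschitz.

At $p=(-k,1)$ we have $-\nabla\ell(p)=(1,k)/(k-1)$. This vector is tangent to the geodesic from $p$ to $q=(k,1)$, whose length is $2\operatorname{arsinh}k$. So gradient steps map $p$ to $q$, and by symmetry $q$ to $p$, when

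$$\tau=\frac{2(k-1)\operatorname{arsinh}k}{\sqrt{1+k^2}}.$$

The right side is continuous, less than $2$ at $k=2$, and unbounded, so such a $k$ exists.

Apply an isometry so that $x_1=p$. Then $q\in V$, since $d(p,q)\le3\tau<R$. The point $u=(-k,e^R)$ is in $V$, and $\ell(p)=\ell(q)\ge\ell(u)+R$. Each round has regret at least $R$. ∎

## 5. Conclusion

Curvature does not increase the minimax regret of online convex optimization beyond its Euclidean value, because IWA updates attain that value on every Riemannian manifold. In this generality, implicit steps are best understood as approximations of the IWA update, with a sharp error of order $N^{-1/2}$ that carries over to the regret.

Our upper bounds treat the flow as a primitive, and its cost may depend on the geometry. Our lower bounds concern the two standard discretizations with a constant learning rate. Whether another algorithm can attain the same regret with few proximal calls remains open.

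## References

* Abernethy, Bartlett, Rakhlin and Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
* Ambrosio, Gigli and Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
* Cai, Sahinoglu and Shahrampour. Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds. arXiv:2609.13646, 2026.
* Chen and Orabona. Implicit interpretation of importance weight aware updates. arXiv:2307.11955, 2023.
* Criscitiello and Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. COLT, 2023.
* Karampatziakis and Langford. Online importance weight aware updates. UAI, 2011.
* Muratori and Savaré. Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. *J. Funct. Anal.*, 2020.
* Ohta and Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var. PDE*, 2015.
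* Roux, Martínez-Rubio and Pokutta. Implicit Riemannian optimism with applications to min-max problems. ICML, 2025.
* Wang, Tu, Hong, Wu and Shi. Online optimization over Riemannian manifolds. *JMLR*, 2023.
* Zhang and Sra. First-order methods for geodesically convex optimization. COLT, 2016.
* *Nearly Optimal Regret for Decentralized Online Riemannian Optimization*. arXiv:2612.16122, 2026.
* *Riemannian Online Learning*. arXiv:2612.14508, 2026.
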